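# Graph-by-graph limits on the accuracy of clustering coefficient streaming algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Etemadi and Lu analysed an edge-sampling estimator of the clustering coefficient and proposed $\Delta_g^{-1/2}$ as its relative error, where $\Delta_g$ counts the triangles it observes. We ask how much better any one-pass algorithm can do on a given graph $G$. The algorithm may be designed for $G$, but it must work in every edge order and on padded versions of $G$. These have a constant factor more edges and at most one more copy of the triangles of $G$. For every $G$, we prove that a truncated form of the shared-edge term in the sampling variance is unavoidable for all algorithms, up to logarithmic factors. For every $G$ of bounded degeneracy without isolated edges, we determine the optimal error up to polylogarithmic factors. One estimator attains it without being given any triangle statistics.

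## I. Introduction

The clustering coefficient $\mathcal C$ of a large network is often estimated from a stream of its edges. Etemadi and Lu [1] studied a simple method, NES, which keeps each of the $M$ edges with probability $p$. The variance of its triangle count has one term for individual triangles and one for pairs of triangles that share an edge. They argued that the first term dominates in large networks, which gives a relative standard error of about $\Delta_g^{-1/2}$.

Their variance formula describes NES on each graph, so it raises two questions about each graph. When the shared-edge term dominates, could another algorithm remove it? When the first term dominates, could another algorithm beat $\Delta_g^{-1/2}$? The known lower bounds do not answer these questions. Those for arbitrary algorithms use specially constructed graphs. The one that applies to every graph covers only a restricted kind of sampling, at constant accuracy.

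An algorithm built for $G$ alone could simply print the answer. We therefore require it to work on the *extensions* of $G$, which add a graph with $O(M)$ edges whose triangles fit inside a second copy of $G$. This changes each of the two variance terms by a factor of at most two.

Our first result is a lower bound for every graph and every one-pass algorithm (Theorem 1). It yields a dichotomy for graphs without isolated edges, once the wedge count of NES is replaced by a standard sketch. Either the error of NES is $O((\mathbb E\Delta_g)^{-1/2})$, or it is within a factor $O(\log M)$ of the best error achievable on extensions with $c_0pM$ bits, where $c_0$ is a constant.

Our second result answers the other question for graphs of bounded degeneracy, such as planar graphs and preferential attachment graphs with a fixed number of edges per new node. We prove a lower bound from triangles that share a node (Theorem 2). We then give an estimator that matches the two bounds up to polylogarithmic factors, again for graphs without isolated edges (Theorem 3 and Corollary 2).

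## II. Background and related work

### A. Notations

Let $G$ be a simple graph with $N$ nodes, $M$ edges, $\Lambda$ wedges and $T\ge1$ triangles, so that $\mathcal C=3T/\Lambda$. For an edge or node $x$, let $t_x$ be the number of triangles containing $x$. Put $\Phi=\sum_e\binom{t_e}2$ and $L=\lceil\log_2M\rceil$. We write $k=1/p$, and take $k\le M$ to be a power of two. Node names and memory words have $O(L)$ bits. The *degeneracy* $\alpha$ is the least maximum out-degree of an acyclic orientation of $G$.

An **extension** of $G$ is a disjoint union $G\sqcup J$ in which $J$ has at most $21M$ edges, and the union of the triangles of $J$ is isomorphic to a subgraph of $G$.

Let $\varepsilon^*(G,s)$ be the infimum of the $\varepsilon$ for which some one-pass algorithm with $s$ bits of memory has the following guarantee. On every extension of $G$, in every edge order, it returns the clustering coefficient within relative error $\varepsilon$ with probability at least $2/3$. The algorithm may depend on $G$, and its random bits are free.

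The **load** of an edge $e$ is $t_e$, and the load of a node $v$ is $\min(\sqrt{t_v},k)$. Let $S_E(\ell)$ be the sum of $t_e$ over edges of load at least $\ell$. Let $S_V(\ell)$ be the sum of $t_v$ over nodes of load at least $\ell$. With $\varphi(x,y)=\min(x,\sqrt{xy})$, define

$$
\sigma_E=\max_{\ell>0}\varphi\big(S_E(\ell),k\ell\big),\qquad
\sigma_V=\max_{\ell>0}\varphi\big(S_V(\ell),k\ell\big),\qquad
\sigma=\sigma_E+\sigma_V .
$$

Both maxima are attained at some $\ell\ge1$. Replacing $k$ by $\gamma k$, with $\gamma\geq 1$, multiplies each load by at most $\gamma$. Hence

$$\sigma(\gamma k)\le\gamma\,\sigma(k).\tag{1}$$

All implied constants are absolute.

### B. Related work

Let $\Delta_E=\max t_e$ and $\Delta_V=\max t_v$. At constant accuracy, counting triangles in one pass takes $\Omega(M\Delta_E/T)$ bits [2] and $\Omega(M\sqrt{\Delta_V}/T)$ bits [3] on suitably constructed graphs. Jayaram and Kallaugher [4] match these bounds up to logarithms when the parameters are known. Sawettamalya and Yu [5] recently proved $\Omega(\min\{M,MN/(\varepsilon^2T)\})$ for a range of $T$, also on constructed graphs.

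The closest work is the instance bound of Kallaugher and Price [3, Theorem 4]. It holds for every graph at constant accuracy. However, it covers only nonadaptive sampling algorithms whose output depends on the sampled triangles alone, and they leave other algorithms open. Our bounds cover all one-pass algorithms and give the dependence on accuracy. In exchange, we use extensions where they use subgraphs, and our node bound loses a power of the degeneracy.

Several of our tools come from earlier work. Hiding heavy edges among decoys is from [2], and tying many edges to one bit appears in [6]. The reduction from hidden matching is from [3], its Fourier analysis follows [7], and the direct sum uses the method of [8]. Lemma 1 is a reconstruction argument in the spirit of [9]. The main new step is to find hard instances inside the triangles of a given graph. Our estimator combines the multiscale sampling of [3], [4] with randomized telescoping [10], and its analysis truncates heavy triangles as in [3].

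### C. The algorithm

NES counts a triangle in $\Delta_g$ when its first two edges were both kept, so $\mathbb E\Delta_g=T/k^2$. Its estimate of $T$ is $k^2\Delta_g$, whose variance is given in [1] as approximately $k^2T+\frac{16}{15}k\Phi$. In any fixed order, only triangles with a common edge are correlated, and

$$\operatorname{var}(k^2\Delta_g)\le k^2T+k\sum_e t_e(t_e-1).\tag{2}$$

The quantity $\sigma_E^2$ is a truncated form of $k\sum_e t_e^2$. It never exceeds that sum. By Lemma 4, it is within a factor $O(L)$ of the sum once edges carrying at most $\sigma_E$ triangles are set aside. All lemmas are proved in the Appendix.

## III. The lower bound from shared edges

### A. A two-party game

Suppose an algorithm with $s$ bits has relative error $\varepsilon$ on the extensions of $G$. For an absolute constant $A$, the median of $A$ independent runs fails with probability below $1/5000$. Put $c_0=1/(400A)$ and assume $s\le c_0M/k$.

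We build a random graph $J$ from $r$ copies of a gadget. Each copy has $n$ *bundles*, and each bundle has at least $W$ potential triangles. A pair $u=(\kappa,i)$ of a copy and a bundle is a *unit*. Each unit has an independent uniform sign $b_u$.

Alice streams some edges of every copy, which leaves a memory state $\mathsf m$ of $As$ bits. Bob holds side information $Y$. Independently of everything else, he picks a uniform copy $\kappa$ and a uniform vector $a$ of signs, called *switches*. He then streams $G$ and the remaining edges of copy $\kappa$, which are determined by $(Y,\kappa,a)$. By averaging, we fix the algorithm's coins so that it fails with probability below $1/5000$ on this random input.

Both of our constructions have three properties.

- **(P1)** The graph $G\sqcup J$ is an extension, and its number of wedges does not depend on the random choices.
- **(P2)** The number of triangles of $J$ is a multilinear polynomial in $a$ of degree at most two, determined by the signs $b_{\kappa,i}$. Each bundle $i$ has its own monomial. The coefficient of that monomial depends only on $b_{\kappa,i}$, and changes by at least $W/4$ when this sign flips.
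- **(P3)** The average over units of $\mathbb E\big[\mathbb E(b_u\mid\mathsf m,Y)^2\big]$ is at most $1/2$.

By (P1), a successful run gives Bob the number of triangles of $J$ within $2\varepsilon T$. By (P2), (P3) and Lemma 1 with $Z=(\mathsf m,Y,\kappa)$, his error is at least $W\sqrt n/32$ with probability above $1/5000$. Therefore

$$\varepsilon\ge\frac{W\sqrt n}{64\,T}.\tag{3}$$

### B. Choosing the bundles

Let $\ell$ attain $\sigma_E$, and put $S=S_E(\ell)$. At most $S/\ell$ edges have $t_e\ge\ell$. Colour the nodes independently and uniformly with colours 1, 2, 3. Keep the edges with $t_e\ge \ell$ that join colours 1 and 2. The *weight* of a kept edge is the number of its triangles whose third node has colour 3.

The expected total weight is $2S/27$. Fix a colouring that achieves at least this, and sort the weights as $w_1\ge w_2\ge\cdots$.

We will partition colour 1 and colour 2 into classes. A *cell* is the set of kept edges between one class of each colour. Each bundle will consist of at most $k$ edges, and different bundles will lie in different cells.

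*Case 1: the $k$ heaviest edges (all edges, if there are fewer) have total weight at least $S/27$.* They form a single bundle, with the trivial partitions. Here $n=1$ and $W=S/27\ge\sigma_E/27$.

*Case 2: otherwise.* Now $\sum_{j>k}w_j>S/27$. Since $\sum_{j\le S/\ell}j^{-1/2}\le2\sqrt{S/\ell}$, some $j>k$ has $w_j\sqrt j\ge\sqrt{S\ell}/54$. Apply Lemma 2 to the $j$ heaviest edges. It gives partitions in which $n\ge j/(9kL)$ cells each contain at least $k$ of these edges. Take $k$ of them from each such cell as a bundle, and let $W=kw_j$.

In both cases,

$$W\sqrt n\ge\frac{\sigma_E}{162\sqrt L}.\tag{4}$$

### C. The stream

Let $H$ be the union of the bundles, and put $r=\lfloor M/|H|\rfloor$. Since $|H|\le\min(M,nk)$, we have $rn\ge M/(2k)$. To *cut* an edge means to stream, in its place, one edge from each endpoint to a new leaf. Cutting does not change the number of wedges.

Alice makes $r$ disjoint copies of the nodes of $H$. In copy $\kappa$ she inserts the edges of bundle $i$ if $b_{\kappa,i}=1$, and cuts them otherwise.

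Bob has no side information, and he has one switch for each class. He adds the nodes of colour 3 to his chosen copy. Consider an edge of $G$ between a node of colour 3 and a node $v$ of $H$. He inserts it if the switch of $v$'s class is $1$, and cuts it otherwise.

The graph $J$ has at most $4M$ edges. Apart from the new leaves, the chosen copy is a subgraph of $G$. The other copies are bipartite. This gives (P1).

Suppose bundle $i$ has total weight $W_i\ge W$, and its cell has switches $a'$ and $a''$. It contributes

$$W_i\,(1+b_{\kappa,i})(1+a')(1+a'')/8$$

triangles. No other bundle uses the monomial $a'a''$, which gives (P2).

The signs are independent, so $\sum_uI(b_u;\mathsf m)\le As\le rn/200$. Pinsker's inequality gives $\mathbb E[\mathbb E(b_u\mid\mathsf m)^2]\le2\ln2\cdot I(b_u;\mathsf m)$, and (P3) follows. Combining (3) and (4) proves our first theorem.

**Theorem 1.** *For every graph $G$ with $T\ge1$, every power of two $k\le M$, and every $s\le c_0M/k$,*

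$$\varepsilon^*(G,s)=\Omega\!\left(\frac{\sigma_E}{T\sqrt L}\right).$$

## IV. The lower bound from shared nodes

Let $\ell\in[1,k]$ attain $\sigma_V$, and put $S=S_V(\ell)\le3T$. Two cases reduce to Theorem 1.

- If $\ell\le10^4\alpha^3$, then $\sigma_E\ge\varphi(3T,k)\ge\sigma_V/\sqrt\ell\ge\sigma_V/(100\alpha^{3/2})$.
- If $S_E(\ell)\ge S/6$, then $\sigma_E\ge\sigma_V/6$.

For the rest of the section, assume that neither case holds.

### A. Choosing the bundles

Let $B$ be the set of nodes with $t_v\ge\ell^2$, so $|B|\le S/\ell^2$. At least $S/3$ triangles meet $B$. At least $S/6$ of them are *light*, meaning that all their edges have $t_e<\ell$.

Orient $G$ acyclically with out-degrees at most $\alpha$. Each triangle then has a source, a middle and a sink. A triangle that meets $B$ but has its sink outside $B$ contains an edge leaving a node of $B$. At most $\alpha|B|\ell\le S/12$ light triangles do so. Hence at least $S/12$ light triangles have their sink in $B$.

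We thin these triangles at random. Independently and uniformly, each node chooses one of the three roles, one of its outgoing edges, and one of the at most $\alpha^2/2$ triangles of which it is the source. A choice from an empty set is skipped. A triangle survives if

- its three nodes chose their actual roles;
- its source chose this triangle;
- its middle chose the edge to its sink.

This has probability at least $2/(27\alpha^3)$. Fix an outcome with at least $S/(162\alpha^3)$ survivors.

Each source lies in one survivor, and each middle is paired with one sink. The survivors with a given middle therefore form a *book*: fewer than $\ell$ triangles on a common edge, whose sources we call *pages*. Different books can share only their sink. Each survivor owns the two edges at its source, so there are at most $M/2$ survivors.

Put $D=\lfloor\ell^2/(324\alpha^3)\rfloor$. Our assumption on $\ell$ gives

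$$D\ge\ell\ge10^4,\qquad D\ge\ell^2/(648\alpha^3),\qquad \sqrt D\le k.$$

At each sink, pack the books greedily into *fans* of between $D$ and $2D$ triangles. This leaves out at most $|B|D\le S/(324\alpha^3)$ survivors. The number $F$ of fans thus satisfies $S/(648\alpha^3)\le FD\le M/2$.

A bundle consists of $f=\min(F,\lceil k/\sqrt D\rceil)$ fans. We form $n=\lfloor F/f\rfloor$ disjoint bundles and take $W=fD$. Then

$$W\sqrt n\ge D\sqrt{fF/2}\ge\frac{\varphi(FD,k\sqrt D)}{\sqrt2}\ge\frac{\sigma_V}{648\sqrt2\,\alpha^3}.\tag{5}$$

Use $r=\lfloor M/(nfD)\rfloor$ copies. Since $f\le2k/\sqrt D$, we have

$$rn\sqrt D\ge M/(4k).\tag{6}$$

### B. The stream

Each copy contains one node for each sink in use. A fan with sink $v$ is represented as follows.

- Each book $j$ has two sets $P_j^+$ and $P_j^-$ of new nodes. Each set has as many nodes as the book has pages.
- The fan has $8D$ *slots*. Each slot $\nu$ has two new nodes $\nu^+$ and $\nu^-$.

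Alice draws independent uniform signs $x_j$ and $z_\nu$. She joins $v$ to every node of $P_j^{x_j}$ and to $\nu^{z_\nu}$. She attaches a new leaf to every node of $P_j^{-x_j}$ and to $\nu^{-z_\nu}$. This takes at most $20D$ edges per fan, and at most $20M$ in total.

Independently in each fan of each copy, let $\pi$ be a uniform injection from books to slots. For a book $j$ in unit $u$, put $y_j=b_u\,x_j\,z_{\pi(j)}$. Bob's side information $Y$ consists of all the $\pi$ and $y$.

In his chosen copy, Bob has one switch $a_i$ for each bundle $i$. For each book $j$ of that bundle and each sign $\omega$, he joins all of $P_j^\omega$ to the node $\pi(j)^{\omega y_ja_i}$. This takes at most $M$ edges.

The multiset of degrees does not depend on the random choices. Every triangle consists of a sink $v$, a node of some $P_j^{x_j}$, and the node $\pi(j)^{x_jy_ja_i}$. The last of these is adjacent to $v$ exactly when $a_ib_{\kappa,i}=1$. Thus each bundle reproduces either all of its books or none, which gives (P1).

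A bundle with $W_i\ge W$ pages contributes $W_i(1+a_ib_{\kappa,i})/2$ triangles, which gives (P2). By (6), $As\le rn\sqrt D/100$, so Lemma 3 gives (P3). Equations (3) and (5), together with Theorem 1, prove the following.

**Theorem 2.** *For every graph $G$ of degeneracy $\alpha$ with $T\ge1$, every power of two $k\le M$, and every $s\le c_0M/k$,*

$$\varepsilon^*(G,s)=\Omega\!\left(\frac{\sigma_E+\sigma_V}{\alpha^3\,T\sqrt L}\right).$$

## V. The matching estimators

### A. The wedge count

Assume that no component of $G$ is a single edge. Then every extension has at least $M/2$ wedges and at most $22M$ edges. Its number of wedges is half the sum of its squared degrees, minus its number of edges.

The sketch of [11] estimates a sum of squares within relative error $\eta$, with probability $0.99$, in $O(\eta^{-2})$ words. So $O(M/k)$ words give the wedge count within relative error $\frac12\sqrt{k/M}$.

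This error is small enough. Indeed $S_E(T/M)\ge2T$, and hence $\sigma_E/T\ge\sqrt{k/M}$. It therefore suffices to estimate the number of triangles.

Passing to an extension at most doubles $T$, $\sigma_E$ and $\sigma_V$. By Markov's inequality, bounds on expected error and expected memory give success probability $2/3$ within a fixed memory, at the cost of constant factors.

### B. NES

By Lemma 4, at most $\sigma_E$ triangles contain an edge with $t_e>\sigma_E/k$. They contribute at most $2\sigma_E$ to the expected absolute error. Applying (2) and Lemma 4 to the other triangles gives

$$\mathbb E|k^2\Delta_g-T|=O\big(k\sqrt T+\sigma_E\sqrt L\big).$$

Since $k/\sqrt T=(\mathbb E\Delta_g)^{-1/2}$, comparison with Theorem 1 gives the dichotomy.

**Corollary 1.** *Let $G$ have a triangle and no isolated edge. Run NES with the sketched wedge count, in $O(pM)$ words. On each extension and in each order, with probability at least $2/3$, its relative error is*

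$$O\Big(\max\big\{(\mathbb E\Delta_g)^{-1/2},\ L\cdot\varepsilon^*(G,c_0pM)\big\}\Big).$$

### C. Multilevel edge sampling

Put $K=\log_2k$. A pairwise independent hash gives each node a level $\lambda_v\in\{0,\dots,K\}$, with $\Pr(\lambda_v\ge i)=2^{-i}$ for $0\le i\le K$.

> **Algorithm 1: Multilevel edge sampling**
>
> All counters $\Delta_{v,i}$ start at zero. When an edge $ww'$ arrives:
>
> 1. For each node $v$ that stores both $vw$ and $vw'$, increment $\Delta_{v,i}$ for every $i\le\lambda_v$ such that both stored ranks are at most $2^i$.
> 2. For each endpoint $v\in\{w,w'\}$, draw a fresh uniform *rank* in $\{1,\dots,k\}$. If the rank is at most $2^{\lambda_v}$, store the edge and its rank at $v$.
>
> Put $p_i=2^i/k$. Define $E_{v,-1}=0$, $E_{v,K}=\Delta_{v,K}$, and $E_{v,i}=\max(\Delta_{v,i}-1,0)/p_i^2$ for $0\le i<K$. Return
> $$\widehat T=\sum_v\sum_{i=0}^{\lambda_v}2^i\,(E_{v,i}-E_{v,i-1}).$$

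An endpoint stores an edge with probability at most $(K+1)/k$. The total $\widehat T$ can be updated in place if each node that stores an edge records which of its counters are positive. This takes one word per such node, so the expected memory is $O(pML)$ words.

Call $v$ the *centre* of a triangle if its first two edges meet at $v$. Let $\tau_v$ count the triangles with centre $v$. Let $R_v$ count the ordered pairs of distinct such triangles that share an edge. For the analysis, define $\Delta_{v,i}$ for every $i\le K$ as the number of these triangles whose two ranks at $v$ are at most $2^i$. Then $E_{v,K}=\tau_v$.

Put $\xi_i=2^i\mathbf 1[\lambda_v\ge i]$, so that $\xi_0=1$ and $\xi_{K+1}=0$. Summation by parts shows that the contribution of $v$ to $\widehat T$ is

$$\sum_{i\le K}(\xi_i-\xi_{i+1})E_{v,i}=\tau_v+\sum_{i<K}(\xi_i-\xi_{i+1})(E_{v,i}-\tau_v).\tag{7}$$

The sequence $\xi_0,\dots,\xi_K$ is a martingale, independent of the ranks, with $\mathbb E(\xi_i-\xi_{i+1})^2=2^i$. Conditioning on the ranks shows that $\widehat T$ is unbiased and that

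$$\operatorname{var}(\widehat T)=\sum_v\sum_{i<K}kp_i\,\mathbb E(E_{v,i}-\tau_v)^2.$$

If $\tau_vp_i^2\ge1$, we use $\operatorname{var}(\Delta_{v,i})\le\tau_vp_i^2+R_vp_i^3$ to obtain

$$\mathbb E(E_{v,i}-\tau_v)^2\le\frac{2\operatorname{var}(\Delta_{v,i})+2}{p_i^4}\le\frac{4\tau_v}{p_i^2}+\frac{2R_v}{p_i}.$$

Otherwise we use the subtraction of one, which gives

$$\mathbb E(E_{v,i}-\tau_v)^2\le\tau_v^2+\frac{\mathbb E[\Delta_{v,i}(\Delta_{v,i}-1)]}{p_i^4}\le2\tau_v^2+\frac{R_v}{p_i}.$$

Both bounds are at most $4\min(\tau_v^2,\tau_v/p_i^2)+2R_v/p_i$. Summing the geometric series, and using $\sum_vR_v\le2\Phi$, gives

$$\operatorname{var}(\widehat T)\le16k\sum_v\tau_v\min(\sqrt{\tau_v},k)+4k\Phi\log_2k.\tag{8}$$

Finally, set aside the triangles that contain an edge or a node of load above $\sigma/k$. By Lemma 4 there are at most $2\sigma$ of them. The map $x\mapsto\max(x-1,0)$ is 1-Lipschitz, and $\mathbb E|\xi_i-\xi_{i+1}|=1$. By (7), omitting these triangles from the counters therefore changes $\widehat T$ by at most $2\sigma(K+1)$ in expected absolute value. The proof of (8) applies to the remaining triangles, and Lemma 4 bounds their variance by $O(L^2\sigma^2)$.

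**Theorem 3.** *On every graph and in every order, Algorithm 1 uses $O(pML)$ words in expectation. Its output is unbiased for $T$, satisfies (8), and has $\mathbb E|\widehat T-T|=O(L\sigma)$.*

To compare the bounds at equal memory, let $k$ be the largest power of two with $s\le c_0M/k$. Run Algorithm 1 and the wedge sketch with $k$ multiplied by a suitable power of two of order $L^2$, so that they fit in $s$ bits. Equation (1) and Theorems 2 and 3 then give the following.

**Corollary 2.** *Let $G$ have degeneracy $\alpha$, a triangle and no isolated edge. Suppose $c_1L^2\le s\le c_0M$, where $c_1$ is a large constant, and choose $k$ as above. Then*

$$\Omega\!\left(\frac1{\alpha^3\sqrt L}\right)\frac\sigma T\ \le\ \varepsilon^*(G,s)\ \le\ O(L^3)\,\frac\sigma T .$$

## VI. Examples

The table evaluates $\sigma/T$, up to constants, for $2\le k\le\sqrt T$. In each row it is the optimal error on extensions, up to polylogarithmic factors in error and memory. The first three graphs have degeneracy two. The clique has $\sigma_V=O(\sigma_E)$, so Theorem 1 is enough for it.

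| Graph | $\sigma/T$ | Ratio to $(\mathbb E\Delta_g)^{-1/2}$ |
|---|---|---|
| $T$ disjoint triangles | $\sqrt{k/T}$ | $1/\sqrt k$ |
| $T$ triangles sharing only one node | $k/\sqrt T$ | $1$ |
| Disjoint books with $t$ pages each, $k\le t\le T/k$ | $\sqrt{kt/T}$ | $\sqrt{t/k}$ |
| Clique on $N\ge k+2$ nodes | $\sqrt{k/M}$ | $\sqrt{N/k}$ |

In the first row the rule of [1] is correct for NES, but Algorithm 1 is better by a factor of order $\sqrt k$. In the second row the rule is correct and nearly optimal. In the last two rows, once the ratio exceeds a polylogarithm, no algorithm with comparable memory meets the rule on all extensions.

## VII. Discussions and conclusions

The two terms in the variance of NES behave differently. The shared-edge term, after truncation, limits every one-pass algorithm on the extensions of every graph. The term behind $\Delta_g^{-1/2}$ can be reduced when few triangles share a node. For bounded degeneracy, $\sigma$ gives the extent of that reduction up to polylogarithmic factors.

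The results have three limits. First, the lower bounds choose the edge order, so they do not apply to random order. Second, an extension may have a different degree sequence and many more wedges than $G$, so further promises about degrees may permit better algorithms. Third, we have not determined whether $\sigma_V$ remains a lower bound when the degeneracy is large.

## Appendix

Information is measured in bits. We use two standard inequalities for real functions of uniform signs [12, Chapter 9]. A polynomial $Q$ of degree at most two satisfies $\mathbb EQ^4\le81(\mathbb EQ^2)^2$. Every function $q$ satisfies

$$\sum_{\Gamma}\theta^{|\Gamma|}\,\widehat q(\Gamma)^2\le\|q\|_{1+\theta}^2\qquad(0\le\theta\le1).\tag{9}$$

**Lemma 1.** *Let $b\in\{\pm1\}^n$ and $Z$ satisfy $\frac1n\sum_i\mathbb E[\mathbb E(b_i\mid Z)^2]\le\frac12$. Let $a$ be a uniform sign vector independent of $(b,Z)$, and let $P(a,b)$ be a polynomial as in (P2). Then every function of $(Z,a)$ differs from $P(a,b)$ by at least $W\sqrt n/32$ with probability at least $1/4536$.*

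*Proof.* Given $Z$, draw a conditionally independent copy $b'$ of $b$. Then $\Pr(b_i\ne b_i'\mid Z)=(1-\mathbb E(b_i\mid Z)^2)/2$. The expected fraction of coordinates on which $b$ and $b'$ differ is thus at least $1/4$. With probability at least $1/7$, they differ on at least $n/8$ coordinates.

In that event, $Q(a)=P(a,b)-P(a,b')$ has $\mathbb E_aQ^2\ge nW^2/128$, by Parseval's identity. The Paley–Zygmund inequality for $Q^2$ gives $|Q|\ge W\sqrt n/16$ with probability at least $1/(4\cdot81)$. The estimate then misses one of $P(a,b)$ and $P(a,b')$ by at least $W\sqrt n/32$. The two misses are equally likely, so each has probability at least $1/(2\cdot7\cdot324)$. ∎

**Lemma 2.** *Let a bipartite graph have $j$ edges, where $k\le j\le M$. Its two sides can be partitioned so that at least $j/(9kL)$ cells each contain at least $k$ edges.*

*Proof.* Discard isolated nodes and start with singleton classes. Repeatedly merge the classes of one side in pairs, until each side is a single class. There are at most $2L+1\le3L$ stages, including the initial one. Each new cell is the union of at most two old cells.

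At each stage, give a credit to every cell with at least $k$ unmarked edges, and mark those edges. After a stage every cell has fewer than $k$ unmarked edges, so each credit marks fewer than $2k$ edges. Fewer than $k$ edges remain unmarked at the end. The number $C$ of credits therefore satisfies $C\ge1$ and $j\le2kC+k\le3kC$. Some stage gives at least $j/(9kL)$ credits, and we take its partitions. ∎

**Lemma 3.** *Let $D\ge10^4$. Consider $U$ independent units distributed as in Section IV-B, where each fan has $8D$ slots and at most $2D$ books. Let $\mathsf m$ be a function of Alice's signs with at most $U\sqrt D/100$ bits. Then the average over units of $\mathbb E|\mathbb E(b_u\mid\mathsf m,Y)|$ is at most $1/2$.*

*Proof.* Write $X_u=(x,z)$ and $Y_u=(\pi,y)$ for the data of unit $u$. Let $Z_u$ consist of $\mathsf m$ and the side information of all other units, and put $I_u=I(X_u;Z_u)$. The pair $(\pi,b_u)$ of unit $u$ is independent of $(X_u,Z_u)$.

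*Step 1: the $I_u$ are small on average.* By the chain rule,

$$I_u=I(X_u,Y_u;Z_u)=I(Y_u;Z_u)+I(X_u;\mathsf m\mid Y).$$

Since $Y_u$ is independent of $x$,

$$I(Y_u;Z_u)\le I(Y_u;Z_u\mid x)\le\mathbb E_\pi\, I(z_{\operatorname{im}\pi};Z_u\mid x).$$

The signs are independent. So for fixed $\pi$, the last information term is at most $\sum_{\nu\in\operatorname{im}\pi}I(z_\nu;Z_u\mid x,z_{<\nu})$. Each slot lies in $\operatorname{im}\pi$ with probability at most $1/4$. Hence $I(Y_u;Z_u)\le I(z;Z_u\mid x)/4\le I_u/4$.

The $X_u$ are independent given $Y$, so

$$\frac1U\sum_uI_u\le\frac4{3U}\sum_uI(X_u;\mathsf m\mid Y)\le\frac{4H(\mathsf m)}{3U}\le\frac{\sqrt D}{75}.\tag{10}$$

*Step 2: truncation.* Fix a unit, and put $h=\lfloor\sqrt D/10\rfloor\ge\max(10,\sqrt D/20)$. Let $q$ be the density of $X_u$ given $Z_u$, relative to the uniform distribution. Split it as $q=q'+q''$, where $q'=q\,\mathbf 1[q\le2^h]$.

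The variable $\log_2q(X_u)$ has mean $I_u$. Its negative part has mean below $1$, because $t\log_2(1/t)<1$ for $0<t\le 1$. By Markov's inequality, the expected mass of $q''$ is at most $(I_u+1)/h$.

Given $Z_u$ and $\pi$, let $\rho$ be the density of $(x_jz_{\pi(j)})_j$. The conditional mean of $|\mathbb E(b_u\mid\mathsf m,Y)|$ equals $\frac12\mathbb E_y|\rho(y)-\rho(-y)|$, with $y$ uniform. The part of $\rho$ that comes from $q'$ has Fourier coefficient $\widehat{q'}(\Gamma\cup\pi(\Gamma))$ at each set $\Gamma$ of books. By Cauchy–Schwarz and Parseval, the conditional mean is at most

$$\mathbb Eq''+\Big(\sum_{\Gamma\ne\emptyset}\widehat{q'}(\Gamma\cup\pi(\Gamma))^2\Big)^{1/2}.\tag{11}$$

*Step 3: averaging over $\pi$.* Suppose $|\Gamma|=d$, with $d_1,d_2,\dots$ books in the different fans. The probability that $\pi(\Gamma)$ equals a given set of $d$ slots is at most

$$\prod_i\binom{8D}{d_i}^{-1}\le\prod_i\Big(\frac{d_i}{8D}\Big)^{d_i}\le\min\Big(\frac d{8D},\frac14\Big)^d .$$

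Let $\beta_d$ be the sum of the squared Fourier coefficients of $q'$ of degree $2d$. Since $0\le q'\le2^h$ and $\mathbb Eq'\le1$, we have $\|q'\|_{1+\theta}^2\le2^{2h\theta}$ and $\sum_d\beta_d\le2^h$. For $d\le h$, taking $\theta=d/h$ in (9) gives $\beta_d\le(2h/d)^{2d}$. The mean over $\pi$ of the sum in (11) is therefore at most

$$\sum_{d=1}^h\Big(\frac{h^2}{2dD}\Big)^d+4^{-h}2^h\le\frac1{199}+2^{-10}<\frac1{100}.$$

Thus $\mathbb E|\mathbb E(b_u\mid\mathsf m,Y)|\le(I_u+1)/h+1/10$. By (10), the average over units is at most $\frac4{15}+\frac1{10}+\frac1{10}<\frac12$. ∎

**Lemma 4.** *Let $x$ range over the edges and let $\varsigma\ge\sigma_E$, or let $x$ range over the nodes and let $\varsigma\ge\sigma_V$. Then*

$$\sum_{\operatorname{load}(x)>\varsigma/k}t_x\le\varsigma,\qquad k\sum_{\operatorname{load}(x)\le\varsigma/k}t_x\operatorname{load}(x)\le\varsigma^2(1+\ln M).$$

*Proof.* Write $S$ for $S_E$ or $S_V$. Ignore the $x$ with $t_x=0$, so that all loads lie in $[1,M]$.

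If the first sum is not empty, let $\ell$ be the least load above $\varsigma/k$. Then $\min(S(\ell),k\ell)\le\varphi(S(\ell),k\ell)\le\varsigma<k\ell$. Hence $S(\ell)\le\varsigma$.

The second sum is empty unless $\varsigma\ge k$. For $1\le\ell\le\varsigma/k$, the definition of $\varphi$ gives $S(\ell)\le\max(\varsigma,\varsigma^2/(k\ell))=\varsigma^2/(k\ell)$. The second sum is therefore at most

$$S(1)+\int_1^{\min(M,\varsigma/k)}S(\ell)\,d\ell\le\frac{\varsigma^2}k(1+\ln M).\qquad∎$$
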